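# A constant-factor approximation for All Colors Shortest Path with uniformly random colors

Claude

*Autonomous unpublished manuscript*

**Abstract** In the *All Colors Shortest Path* problem (*ACSP*), each vertex of an edge weighted undirected graph carries one of $k$ colors, and we want a shortest walk from a root that sees every color present. With adversarial colors, a ratio of $\log^{2-\epsilon}k$ is out of reach even on trees, under a standard complexity assumption. We prove that this barrier disappears when the colors are independent and uniformly random. The graph, its weights, the root and $k$ are arbitrary, but are fixed before the colors are drawn. A randomized polynomial time algorithm then finds, with probability at least $1-1/n$ on an $n$-vertex graph, a walk within an absolute constant factor of the optimum. The same holds for the group Steiner tree and generalized traveling salesman problems whose groups are the color classes. The constant and the degree of the polynomial are very large.

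**Keywords** Approximation algorithm · Random coloring · Group Steiner tree · Generalized traveling salesman · Selector process

## 1 Introduction

This paper determines, up to a constant factor, how well *ACSP* can be approximated on an arbitrary graph with uniformly random colors. The problem is due to Bilge et al. (2015). Akçay et al. (2018) studied it on trees, showed that no constant ratio is possible there unless P = NP, and asked for algorithms with guaranteed ratios.

Their first motivating scenario is an agent who must collect one copy of every item, when the copies are scattered at random over a known network. Hardness proofs say nothing about this scenario, because they place each color with care. The usual probabilistic analyses do not apply either, because they assume a random or Euclidean network. We leave the network to an adversary and randomize only the colors.

Our contributions are the following.

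1. We give a constant-factor approximation for *ACSP* under independent uniform colors (Theorem 1). It applies to every undirected graph, and the constant does not depend on the node to color ratio $n/k$. On general graphs the constant cannot be made arbitrarily close to 1 unless NP ⊆ BPP.
2. We prove the structural theorem behind the algorithm (Theorem 2). It limits how much an optimal solution can gain from knowing the random colors.

The idea comes from coupon collecting. A set of $sk$ vertices chosen without looking at the colors misses about $ke^{-s}$ colors. Suppose that, for every $s$, a base tree has about $sk$ vertices within distance $\rho_s$. Then the colors can be collected by detours of total length $O(\sum_s ke^{-s}\rho_s)$.

An optimal solution may do much better than this by exploiting lucky concentrations of colors. We show that it can do so only where short trees are rich in *every* typical sparse random sample, and a greedy algorithm can exploit such places too. Our algorithm therefore builds a base tree without looking at the colors, and then completes it greedily.

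Sect. 2 reviews earlier work, and Sect. 3 states the main theorem. The structural theorem is proved in Sect. 4, and the greedy completion is analyzed in Sect. 5. Sect. 6 develops covering subroutines, which Sect. 7 uses to build the base tree. Sect. 8 concludes.

## 2 Related work

Heuristics for *ACSP* are evaluated experimentally by Bilge et al. (2015), Akçay et al. (2018) and Carrabs et al. (2021). Up to a factor of 2, *ACSP* is the Group Steiner Tree problem of Reich and Widmayer (1990). For that problem, Garg et al. (2000) obtain a ratio of $O(\log n\log k)$ on trees. On general graphs, Chen and Zhu (2026) come close to this ratio and Hajiaghayi and Yun (2026) attain it. Halperin and Krauthgamer (2003) exclude $\log^{2-\epsilon}k$ on trees unless NP has quasi-polynomial Las Vegas algorithms.

The closest work on random instances assumes a homogeneous setting. Carlsson et al. (2016) estimate the length of a generalized traveling salesman tour through random point sets in the plane. Arpino et al. (2023) show that greedy algorithms are within a constant factor for unweighted hitting set with identically distributed random incidences, in a wide range of parameters. We know of no earlier constant-factor guarantee for arbitrary weighted graphs, or for arbitrary weighted trees.

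Our main probabilistic tool is the selector process theorem. It was proved for families of sets by Talagrand (2006) and in general by Park and Pham (2024). We also borrow several algorithmic ideas:

- the separate treatment of large and small fractional values, as in knapsack cover inequalities (Carr et al. 2000);
- convex decomposition from an approximation algorithm (Carr and Vempala 2002);
- the relaxation method for linear inequalities (Motzkin and Schoenberg 1954);
- color coding (Alon et al. 1995);
- clustering by disjoint balls (Shmoys et al. 1997).

Lemma 3 combines distance-monotone paths, as in Blum et al. (2007), with a multiscale length argument in the spirit of Jones (1990).

## 3 Definition and approximability of *ACSP* with random colors

**Definition 1** Fix a connected undirected graph $G=(V,E)$ on $n$ vertices with positive edge costs $c$, a root $r$, and an integer $k$. Each vertex then receives an independent uniform color from $\{1,\dots,k\}$. A walk from $r$, or a tree through $r$, is *feasible* if it contains a vertex of every color that occurs in $G$. *ACSP* asks for a shortest feasible walk.

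Let $T^*$ be a cheapest feasible tree. Every feasible walk has length at least $c(T^*)$, and the depth-first tour of a tree $T$ has length $2c(T)$.

**Theorem 1** *There are an absolute constant $C$ and a randomized polynomial time algorithm with the following property. For every $G,c,r,k$ in Definition 1, the algorithm returns a feasible tree. With probability at least $1-1/n$ over the colors and its own coins, this tree costs at most $C\cdot c(T^*)$. Its expected approximation ratio is at most $C+1$.*

The tour of this tree gives the same result, with twice the constants, for *ACSP* and for its closed-walk version, the generalized traveling salesman problem.

For $k=n^3$, all colors are distinct with probability at least $1-1/n$, and *ACSP* becomes the metric traveling salesman path problem. Hence general graphs admit no approximation scheme in this model unless NP ⊆ BPP (Papadimitriou and Yannakakis 1993).

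### 3.1 Notation

We assume that $n$ exceeds a large constant, since smaller instances can be solved exactly. Write $d$ for distance in $G$, and put

$$N(Q,\rho)=\{v:d(v,Q)\le\rho\},\qquad \lambda(Y)=|Y|/k,\qquad u_s=ke^{-s},\qquad L=\lceil\ln n\rceil .$$

We call $\lambda(Y)$ the *mass* of $Y$. Let $J$ be the largest integer with $u_J\ge\Lambda L$ and $J\le n/k$, where $\Lambda$ is a large constant chosen last. Instances with bounded $J$ are handled directly in Sect. 5. Elsewhere we have $\Lambda L\le k\le n$ and $J\le\ln k\le L$.

An event holds *whp* if it fails with probability at most $n^{-b}$, where $b$ can be made arbitrarily large by increasing $\Lambda$. Chernoff bounds apply to counts of absent or present colors by negative association (Dubhashi and Ranjan 1998).

A *$w$-extension* of a connected subgraph $Q$ is a connected subgraph obtained by adding edges of total cost at most $w$ to $Q$. Here $Q$ may be a single vertex. We replace connected subgraphs by spanning trees without comment. Three known algorithms are used.

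- **(A1)** A cheapest tree through $r$ that meets $m$ given vertex sets can be found in time $3^m\,\mathrm{poly}(n)$ by the recurrence of Dreyfus and Wagner (1971).
- **(A2)** The cheapest extension of $Q$ containing a prescribed number of vertices from a given set can be approximated within a constant factor (Garg 2005).
- **(A3)** Given vertex prizes, we can find a $w$-extension of $Q$ with at least $1/8$ of the best possible prize. Indeed, after contracting $Q$, a tree of cost $w$ is covered by two walks of length $w$ from $Q$, so the orienteering algorithm of Chekuri et al. (2012) applies.

**Definition 2** Let $M_s$ contain each vertex independently with probability $e^{-s}$. The *yield* of $Q$ in $Y\subseteq V$ at time $s$ with budget $w$ is

$$R_s(Q,w,Y)=\frac1{u_s}\,\mathbb E\max\{|V(Q')\cap Y\cap M_s| : Q'\text{ is a $w$-extension of }Q\}.$$

The yield does not depend on the colors. It is monotone in $Q$, $w$ and $Y$, subadditive in $Y$, and at most $\lambda(Y)$.

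**Proposition 1** *The yield is nondecreasing in $s$, and $R_s(Q,e^qw,Y)\ge\frac12R_{s+q}(Q,w,Y)$ for $q\ge0$. For $0\le s\le J$, we can compute in polynomial time an estimate $\tilde R\ge0$ with $R/8-1\le\tilde R\le R$, except with exponentially small probability.*

*Proof* For the first claim, obtain $M_{s+1}$ by thinning $M_s$ and keep the extension that was best for $M_s$. For the second, $M_s$ contains $\lfloor e^q\rfloor$ disjoint subsets, each distributed as $M_{s+q}$. Take the union of their best extensions. For the third, average (A3) over polynomially many samples, subtract $1/2$ from the resulting estimate, and truncate at zero. □

We assume from now on that all estimates are correct. We use the selector process theorem in the following form.

**Proposition 2** (Park and Pham 2024, Theorem 1.2) *There is a constant $K_0$ with the following property. Let $\mathcal F$ be a family of subsets of a finite set, and let $M$ contain each element independently with probability $p\in(0,1)$. Suppose $\mathbb E\max_{F\in\mathcal F}|F\cap M|\le m$, where $m>0$. Then there is a family $\mathcal G$ with $\sum_{S\in\mathcal G}p^{|S|}\le1/2$ such that every set of at least $K_0m$ elements lying in a member of $\mathcal F$ contains a member of $\mathcal G$.*

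## 4 Neighborhoods of feasible trees

We compare feasible trees with a fixed tree $H$. At time $s$ we would like to have mass $s$ close to $H$, and we call the shortfall the *deficit*. The next theorem says that, in the absence of high yields, every cheap feasible tree has a constant fraction of the missing mass close to itself, on average over time.

**Theorem 2** *For every $\gamma\ge1$, the following holds for all sufficiently large constants $D_0$. Fix, independently of the colors, a tree $H$ through $r$, a set $F\subseteq V$, integers $0\le s_1<\dots<s_m\le J$, and positive numbers $B,w_1,\dots,w_m$. Put*

$$\rho_i=w_i/u_{s_i},\qquad A_i=N(H,16\rho_i)\setminus F,\qquad D_i=s_i-\lambda(A_i).$$

*Suppose that all $D_i\ge D_0$, that $\sum_i w_i\ge B$, and that*

$$w_j\ge w_i\,e^{-(s_j-s_i)/4}\qquad(i<j).\tag{4.1}$$

*Call $Q$ poor if $R_{s_i}(Q,w_i,V\setminus A_i)\le\gamma D_i$ for every $i$, and suppose that $H$ is poor. Then whp every feasible tree $T$ of cost at most $B$ whose vertices are all poor satisfies*

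$$\sum_i w_i\,\lambda\big(N(T,\rho_i)\setminus A_i\big)\ \ge\ \frac1{16}\sum_i w_iD_i.\tag{4.2}$$

*Proof* **Step 1: annuli.** By (4.1), $\rho_{j+1}>2\rho_j$, so the sets $A_j$ are nested. Put $V_j=A_{j+1}\setminus A_j$ for $j<m$, and $V_m=V\setminus A_m$. We construct for each $j$ a closed walk, of length $b_j$ say, through the vertices of $T$ in $V_j$. For $j=m$ we use the tour of $T$.

For $j<m$ the walk lies in the graph with $H$ contracted. Regard edges as line segments, and consider the part of $T$ whose distance from $H$ lies in $[8\rho_j,32\rho_{j+1}]$. Since $T$ contains $r$, a component of this part that meets $V_j$ reaches one end of the range. If it reaches the lower end, its length is at least $8\rho_j$. If it reaches the upper end, its length is at least $16\rho_{j+1}$. In both cases it can be joined to $H$ at a cost of at most twice its length.

Doubling the resulting edges gives the walk. Each distance lies in at most three of the ranges, so $\sum_jb_j\le18B+2B=20B$.

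**Step 2: averaging.** Let $y_j=w_1+\dots+w_j$ and $W=y_m$. For $x\in(0,W)$ define $i(x)$ by $y_{i(x)-1}<x\le y_{i(x)}$. Choose $x$ uniformly at random. Assign each annulus $V_j$ with $j\ge i(x)$ to the index $\ell=i((x+y_j)/2)$, which lies between $i(x)$ and $j$.

Let $Y_\ell$ be the union of the annuli assigned to $\ell$. These sets partition $V\setminus A_{i(x)}$, and $Y_\ell\cap A_\ell=\emptyset$. Define

$$\Xi(x)=\sum_\ell\lambda\big(N(T,\rho_\ell)\cap Y_\ell\big),\qquad \beta(x)=\max_{j\ge i(x)}\frac{b_{i(x)}+\dots+b_j}{y_j-x}.$$

A given annulus is assigned to $\ell$ with probability at most $2w_\ell/W$. Therefore

$$\mathbb E\,\Xi\le\frac2W\sum_\ell w_\ell\,\lambda\big(N(T,\rho_\ell)\setminus A_\ell\big).\tag{4.3}$$

Place weight $b_j$ at the point $y_j$. The set $\{\beta>z\}$ is covered by intervals whose weight exceeds $z$ times their length. Passing to subcovers with overlap at most two gives $\Pr[\beta>z]\le40B/(zW)\le40/z$. Hence $\mathbb E\ln(1+\beta)\le\ln41+1<5$.

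We will show that whp, for all $T$ and $x$, with $D=D_{i(x)}$,

$$1+\beta(x)\le e^{D/8}\quad\Longrightarrow\quad\Xi(x)>D/4.\tag{4.4}$$

This implies $\Xi\ge D/4-2\ln(1+\beta)$ for every $x$. For $D_0\ge80$ we get $\mathbb E\,\Xi\ge\mathbb ED/4-10\ge\mathbb ED/8$. Together with (4.3), this is (4.2).

**Step 3: certificates.** As $x$ varies, only $O(m^2)$ choices of $i=i(x)$ and of the sets $Y_\ell$ arise. Fix one, and write $u=u_{s_i}$, $A=A_i$ and $D=D_i$.

Reveal the colors on $A$, and call a color *live* if it is absent from $A$. The number $k'$ of live colors has mean $k(1-1/k)^{|A|}=(1-o(1))ue^D$. So whp $ue^D/2\le k'\le2ue^D$.

Suppose that $T$ violates (4.4). For each live color that occurs, choose a *representative* vertex of that color in $T$. Consider an index $\ell$, and put $\delta=s_\ell-s_i$. Then $u_{s_\ell}=ue^{-\delta}\ge L$ and $D_\ell\le D+\delta$. If $V_j$ is assigned to $\ell$, then (4.1) gives

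$$y_j-x\le2(y_\ell-x)\le10\,w_\ell\,e^{\delta/4}.$$

Concatenate the walks of these annuli in order of $j$. The total length is at most $10\beta w_\ell e^{\delta/4}$.

List the representatives in $Y_\ell$ along this walk. Cut the list into at most $\nu_\delta=10e^{D/8+\delta/4}$ *pieces*, each spanning length at most $w_\ell$. Each piece lies on a $w_\ell$-extension of a poor $Q$, where $Q$ is $H$ or a vertex of $T$.

Cut the pieces further into *runs*, each spanning length at most $\rho_\ell$ and having at most $\lceil e^{(D+\delta)/2}\rceil$ representatives. The number of runs for this $\ell$ is at most

$$2\nu_\delta\,ue^{-\delta}+2u\,e^{(D-\delta)/2}.\tag{4.5}$$

Call the first vertex of a run its *leader*. Every representative is within distance $\rho_\ell$ of its leader in $G$. Indeed, the walk between them cannot use the contracted vertex, because the vertices of $V_j$ with $\ell\le j<m$ are farther than $\rho_\ell$ from $H$.

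For each $\ell$ and each poor $Q$, apply Proposition 2 with $p_\ell=e^{-s_\ell}$ to the vertex sets of the $w_\ell$-extensions of $Q$, restricted to $V\setminus A_\ell$. The resulting family $\mathcal G_{\ell,Q}$ does not depend on the colors. Let $\mathcal U_{\ell,Q}$ consist of all disjoint unions of its members. Then

$$\sum_{U\in\mathcal U_{\ell,Q}}p_\ell^{|U|}\le\prod_{S\in\mathcal G_{\ell,Q}}\big(1+p_\ell^{|S|}\big)<2.\tag{4.6}$$

Remove members of $\mathcal G_{\ell,Q}$ greedily from the leaders of a piece. This yields a set $U\in\mathcal U_{\ell,Q}$ containing all but at most $K_0\gamma(D+\delta)ue^{-\delta}$ of those leaders.

A *certificate* is a list of entries $(\ell,Q,U)$, with $Q$ poor, $U\in\mathcal U_{\ell,Q}$ and $U\subseteq Y_\ell$, in which the sets $U$ are pairwise disjoint. Its *size* and its *region* are

$$\sum_{\text{entries}}\big(3L+(D+s_\ell-s_i+1)|U|\big)\qquad\text{and}\qquad Z=\bigcup_{\text{entries}}\big(N(U,\rho_\ell)\cap Y_\ell\big).$$

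The pieces of $T$ give a certificate. Summing (4.5) over $\delta\ge0$ shows that its size is $O(Due^{D/2})$. A representative outside $Z$ belongs to a run whose leader was left over, so the number of such representatives is at most

$$\sum_{\delta\ge0}\nu_\delta\cdot K_0\gamma(D+\delta)ue^{-\delta}\cdot2e^{(D+\delta)/2}=O(\gamma Due^{5D/8}).$$

Let $\Gamma=O(\gamma Due^{5D/8})$ bound both quantities. We have found a certificate of size at most $\Gamma$, with $\lambda(Z)\le\Xi(x)\le D/4$, such that

- (a) all vertices of its sets $U$ have live colors;
- (b) at most $\Gamma$ colors occur in $G$ but not in $A\cup Z$.

**Step 4: the union bound.** Fix a certificate of size at most $\Gamma$ with $\lambda(Z)\le D/4$. Since $k'/k\le e^{D+s_\ell-s_i+1}p_\ell$, event (a) has probability at most

$$e^\Gamma\prod_{\text{entries}}n^{-3}p_\ell^{|U|}.$$

By (4.6), the sum of $n^{-3}p_\ell^{|U|}$ over all possible single entries is at most $2m(n+1)n^{-3}\le1/2$. So the probabilities of (a) sum to at most $2e^\Gamma$ over all these certificates.

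Now condition on the colors of the sets $U$. At least $k'-\Gamma\ge ue^D/4$ live colors are absent from them. Each of these is absent from the rest of $Z$ with probability at least $(1-1/k)^{kD/4}\ge e^{-D/4}/2$. Because $s_i\le n/k$, at least $k$ vertices lie outside $A\cup Z$, and each color appears among them with probability at least $1/2$.

Two Chernoff bounds show that at least $ue^{3D/4}/64$ colors occur only outside $A\cup Z$, except with probability $\exp(-\Omega(ue^{3D/4}))$. When $D_0$ is large in terms of $\gamma$, this number of colors exceeds $\Gamma$, and

$$2e^\Gamma\exp(-\Omega(ue^{3D/4}))\le e^{-u}.$$

So whp no such certificate satisfies both (a) and (b). This proves (4.4). □

## 5 Greedy completion of a base tree

We first treat a bounded node to color ratio.

**Lemma 1** *Let $C_1$ be a constant, and let a set $X$ of at most $C_1m$ vertices be colored independently and uniformly with $m$ colors. In polynomial time we can whp approximate, within a constant depending on $C_1$, the cheapest tree through $r$ that meets every nonempty color class of $X$.*

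*Proof* Let $\kappa(\rho)$ be the number of components of $X\cup\{r\}$ when points at distance at most $\rho$ are joined. Put $z=\lceil\Lambda L\rceil$. Delete the $z-1$ longest edges from a minimum spanning tree of $X\cup\{r\}$. The remaining forest has at most $z$ components and costs $\int_0^\infty(\kappa(\rho)-z)_+\,d\rho$.

There are at most $n$ distinct partitions with $\kappa(\rho)>z$. For each, choose one vertex from every component not containing $r$. By the bounded differences inequality, whp the unchosen vertices leave $\Omega(m)$ colors unused. By the same inequality, whp $\Omega(\kappa(\rho))$ chosen vertices then have colors that are unique in $X$.

An optimal tree contains all such vertices, so it meets $\Omega(\kappa(\rho))$ components. Integrating over $\rho$ bounds the cost of the forest by a constant times the minimum spanning tree of the optimal tree's vertices in $X\cup\{r\}$. The latter costs at most twice the optimum.

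Now try every subset of the components of the forest, and span its union together with $r$. The components met by an optimal tree give a constant-factor solution. □

The integer constant $D_0$ will be fixed in Sect. 7.

**Definition 3** Let $T_0$ be a tree through $r$, and put $N_0=N(T_0,16w/u_s)$. We say that $T_0$ *supplies* the pair $(s,w)$ if

$$\lambda(N_0)+\tfrac1{16}\tilde R_s(T_0,2w,V\setminus N_0)\ \ge\ s-D_0.$$

Put $q=D_0+10$ and $k_s=\lceil u_s\rceil$. The procedure COMPLETE$(T_0)$ runs stages $s=0,\dots,J-q$. Stage $s$ begins with $k_s$ *open* colors, and vertices with open colors are *alive*. Initially all colors are open.

In stage $s$, use (A2) to buy an extension of $T_0$ with at least $2k_s$ alive vertices. This choice uses the alive set but not the colors within it. Then inspect these vertices in a fixed order until $k_s-k_{s+1}$ distinct colors have been seen, and close those colors. The procedure aborts if this is impossible.

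After the last stage, cover the open colors that occur. Use (A1) if $u_{J+1}<\Lambda L$, and Lemma 1 otherwise. If $J<q$, there are no stages, and either $k=O(\log n)$ or $n=O(k)$. In that case this final step alone proves Theorem 1.

**Lemma 2** *Suppose that $T_0$ is independent of the colors and supplies pairs $(s,w_s)$ for $0\le s\le J$. Then whp COMPLETE$(T_0)$ returns a feasible tree of cost $O\big(c(T_0)+\sum_sw_s+c(T^*)\big)$.*

*Proof* Given the history at the start of stage $j$, the colors of the alive vertices are independent and uniform on the open colors. Each uninspected alive vertex therefore survives the stage independently with probability $k_{j+1}/k_j$.

For the analysis, turn inspected vertices into *ghosts*. Let each ghost survive this stage and later stages with the same probabilities, independently. The alive vertices and ghosts at the start of stage $s$ then form a set $M$ that contains each vertex independently with probability $k_s/k\ge e^{-s}$. If the procedure aborts, we continue the thinning artificially.

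Let $\epsilon_j=e^{-(J-j)/2}/100$. Then $\epsilon_j^2k_j=\Omega(\Lambda L)$, $\sum_j\epsilon_j<0.03$ and $\sum_{h<j}\epsilon_h\le2\epsilon_j$. Two estimates hold whp in each stage that is carried out.

- By bounded differences, the number of inspected vertices is $(1\pm\epsilon_j)k_j$.
- By Chernoff bounds, a given set of $bk_j$ vertices subject to thinning has $(b\pm\epsilon_j(b+1))k_{j+1}$ survivors.

We show by induction that stage $s$ can be carried out at cost $O(w)$, where $w=w_{s+q}$. Put $A=N(T_0,16w/u_{s+q})$ and $g=s+10-\lambda(A)$. By Definition 3,

$$R_{s+q}(T_0,2w,V\setminus A)\ge16g.\tag{5.1}$$

Let $a_jk_j$ be the number of alive vertices in $A$ at the start of stage $j$. Let $i_jk_j$ and $o_jk_j$ be the numbers inspected in that stage inside and outside $A$. Then $a_0=\lambda(A)$ and $a_{j+1}\ge(1-\epsilon_j)(a_j-i_j)-\epsilon_j$. With $P_j=\prod_{j\le h<s}(1-\epsilon_h)$, we have $P_j-P_0\le2\epsilon_j$, so

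$$a_s\ \ge\ P_0\lambda(A)-\sum_{j<s}P_ji_j-\sum_{j<s}\epsilon_j\ \ge\ P_0\Big(\lambda(A)-\sum_{j<s}i_j\Big)-0.15.\tag{5.2}$$

If $\lambda(A)-\sum_{j<s}i_j\ge3$, then $a_s\ge2$. Joining $2k_s$ alive vertices of $A$ to $T_0$ by shortest paths costs $O(w)$.

Otherwise $\sum_{j<s}o_j\le s+1-\sum_{j<s}i_j\le g-6$. Thus $g\ge6$, and at most $(2(g-6)+1)k_s$ ghosts lie outside $A$. By (5.1) and Proposition 1, the best $2e^qw$-extension of $T_0$ contains at least $8gu_s$ vertices of $M\setminus A$ in expectation.

This maximum is a self-bounding function. If its mean is $\mu$, it falls below $\mu/2$ with probability at most $e^{-\mu/8}$ (Boucheron et al. 2000). So whp some such extension contains at least $4gu_s\ge2gk_s$ vertices of $M\setminus A$. At least $2k_s$ of them are alive, as required.

Finally, let $s=J-q+1$. If $u_{J+1}<\Lambda L$, only $O(\log n)$ colors remain open, and (A1) takes polynomial time. Otherwise $n/k<J+1$. The calculation in (5.2), applied to $V$ with the inequalities reversed, then leaves at most $(2q+1)k_s$ alive vertices, so Lemma 1 applies. In both cases $T^*$ is feasible for the remaining instance. □

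## 6 Covering subroutines

This section does not involve colors. A *client* is a pair $(v,\rho)$ consisting of a vertex and a radius. A tree $T$ *covers* it if $d(v,T)\le\rho$, and *nearly covers* it if $d(v,T)\le4\rho$.

### 6.1 One linear objective

**Lemma 3** *There is a constant $\alpha\in(0,1]$ with the following property. Suppose we are given a vertex $a$, a budget $B$, and clients with nonnegative prizes and radii in $[B/n^2,B]$. In polynomial time we can find a tree through $a$ of cost $O(B)$ that nearly covers at least $\alpha$ times the prize covered by any tree through $a$ of cost at most $B$.*

*Proof* Discard the clients with $d(v,a)\le2\rho$, since every tree through $a$ nearly covers them. Let $T$ be a best tree for the others. By trying polynomially many values, we may assume that we know $P$ such that $T$ covers prize in $[P,2P)$. Put $\theta=P/(1100B)$. Let $\rho_0$ be the smallest radius, and subdivide each edge of cost at most $B$ into segments of length at most $\rho_0/3$.

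A *chain* consists of a client radius $h$ and vertices $z_0,\dots,z_m\in N(a,B)$ along which $f=d(z_0,\cdot)$ strictly increases. Its *size* is $h+\sum_jd(z_{j-1},z_j)$. A client $(v,\rho)$ with $\rho\le h$ has the *share*

$$\sum_{j\ge1:\ d(v,z_j)\le2\rho}\min\Big\{1,\frac{f(z_j)-f(z_{j-1})}{\rho}\Big\}.$$

A share is at most 5, because $f$ varies by at most $4\rho$ on the relevant ball. The *value* of a chain is the sum over clients of prize times share.

For fixed $z_0$ and $h$, maximizing value minus $\theta\cdot$size is a longest path problem in an acyclic graph. As long as some chain has value at least $\theta\cdot$size, store it and remove its clients of positive share. Their total prize is at least $\theta\cdot\text{size}/5$.

*Claim.* At the end, the remaining clients covered by $T$ have prize less than $P/2$.

To prove the claim, split the tour of $T$ recursively into arcs, and write $|I|$ for the diameter of an arc $I$. If $|I|>\rho_0$, split $I$ at a vertex into arcs $I_1,I_2$ whose diameters differ by at most $\rho_0/3$. Both then have diameter at least $|I|/3$. The *excess* of the split is $|I_1|+|I_2|-|I|\ge0$. By telescoping, the diameter of the tour plus all excesses is at most $2B$.

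Declare the whole tour a *top*. For a top $I$ with first vertex $z_0$, follow the running maximum of $d(z_0,\cdot)$ along $I$. The *gain* of a subarc is the increase of this maximum over the subarc. A gain is at most the diameter of its arc, and the gain of $I$ is at least $|I|/2$.

Descend from $I$, stopping at unsplit arcs and at *slow* arcs, meaning those whose gain is less than a quarter of their diameter. Slow arcs become new tops. The stopping arcs partition $I$. Their diameters sum to $|I|+e_I$, where $e_I$ is the excess of the splits used in this descent. Comparing gains gives

$$\frac{|I|}2\le|I|+e_I-\frac34\sum_{I'\text{ slow}}|I'|,\qquad\text{so}\qquad\sum_{I'\text{ slow}}|I'|\le\frac23|I|+\frac43e_I.$$

Each split is used in exactly one descent. Summing over tops shows that their diameters total at most $8B$. The diameters of all stopping arcs therefore total at most $10B$.

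For each top $I$, form a chain consisting of $z_0$ and, from each stopping arc of positive gain, a vertex farthest from $z_0$. Let $h$ be the largest client radius not exceeding $3|I|$, and omit the chain if there is none. The sizes of these chains total at most $20B+24B=44B$.

Consider a remaining client $(v,\rho)$ covered by a vertex of $T$. Follow arcs containing this vertex down to the first arc $I'$ of diameter at most $\rho$. This is not the whole tour, since $d(v,a)>2\rho$. Hence $|I'|\ge\rho/3$.

The arc $I'$ occurs as a non-slow arc in some descent, possibly its own. Its gain there is at least $\rho/12$, and all its vertices are within $2\rho$ of $v$. So the client has share at least $1/12$ in that chain. Every chain now has value less than $\theta\cdot$size, so the prize in question is at most $12\cdot44\,\theta B<P/2$. This proves the claim.

If a stored chain has size above $10B$, cut its vertex sequence into at most $2\cdot\text{size}/B$ parts of length at most $B$. One part is within twice the radius of clients of total prize at least $\theta B/10=\Omega(P)$. We join that part to $a$.

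Otherwise, place the prize of each stored chain at its first vertex. If $T$ covers a client of a chain, that vertex is within $3\cdot$size of $T$. By the claim, such chains have total prize at least $P/2$. A minimal family of them with this prize has total size at most $5P/(2\theta)+10B=O(B)$. Thus (A3), with budget $O(B)$, reaches chains of total prize at least $P/16$. Add a minimal family of these chains with this prize, at cost $O(B)$.

In either case, undo the subdivision by keeping exactly the edges of which at least half is used. This preserves connectivity, and at most doubles the cost and the distance to each client. □

### 6.2 Rounding a distribution of trees

Let $K\ge32$ be a constant. Let $\mu$ be an explicitly listed distribution over trees through $r$ of cost $O(B)$. Write $x(v,\rho)$ for the probability that its tree nearly covers $(v,\rho)$.

**Lemma 4** *We can find a tree $H$ through $r$ of cost $O(B)$ such that $d(v,H)\le16\rho$ whenever $x(v,\rho)\ge1/(8K)$.*

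*Proof* Let $h(v)$ be the least $h$ with $\Pr_\mu[d(v,T)\le h]\ge1/(8K)$. Start with the center $r$, and scan the vertices by increasing $h(v)$. Make $v$ a center if it is farther than $4h(v)$ from all earlier centers.

The open balls of radius $2h(v)$ around the centers are disjoint. A tree through $r$ that comes within $h(v)$ of a center $v$ has length at least $h(v)$ in its ball. So each tree of $\mu$ can be extended to all such centers while at most doubling its cost.

The average of the extended trees, multiplied by $8K$, is feasible for the cut relaxation of the Steiner tree problem on the centers. A minimum spanning tree of the centers costs at most twice the value of this relaxation (Goemans and Bertsimas 1993). Take it as $H$. □

**Lemma 5** *Let $\mathcal C_1,\dots,\mathcal C_t$ be disjoint classes of clients. Sample sets $S_j$ of clients independently with probabilities $p_j$, where $\sum_{j:\,c\in S_j}p_j\le1/2$ for every client $c$. Let $\mathcal I$ be a set of indices, and let $n_i>0$ satisfy, for all $i$ and $j$,*

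$$\sum_{j'\in\mathcal I}p_{j'}|S_{j'}\cap\mathcal C_i|\ge n_i,\qquad|S_j\cap\mathcal C_i|\le\frac{n_i}{128t}.$$

*Call a client private if it lies in exactly one sampled set. With probability at least $3/4$, for every $i$ the sampled sets indexed by $\mathcal I$ contain at least $n_i/4$ private clients of class $i$.*

*Proof* Fix $i$. Let $X$ be this number of clients, and let $m\ge n_i$ be the sum displayed above. Then $\mathbb EX\ge m/2$.

Let $\Delta_j$ be the change in $X$ caused by toggling set $j$. Always $|\Delta_j|\le|S_j\cap\mathcal C_i|$. For $j\notin\mathcal I$, only clients in sampled sets of $\mathcal I$ contribute. Hence $\sum_jp_j\,\mathbb E|\Delta_j|\le m+m/2$.

The Efron–Stein inequality gives $\operatorname{Var}X\le\frac32m\cdot n_i/(128t)$. By Chebyshev's inequality, $\Pr[X<m/4]\le1/(4t)$. □

**Lemma 6** *Let $Q$ be a tree, let $\Delta>0$, and let $t\le k$. For $i\le t$, suppose that $Y_i\subseteq N(Q,\Delta)$ and $\rho_i\le\Delta$, that $x(v,\rho_i)<1/(8K)$ on $Y_i$, and that $m_i=\sum_{v\in Y_i}x(v,\rho_i)\ge k$. Except with exponentially small probability, we can find an $O(B+t^2\Delta)$-extension $Q'$ of $Q$ with $|N(Q',4\rho_i)\cap Y_i|\ge Km_i$ for all $i$.*

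*Proof* Let class $i$ be a separate copy of $Y_i\times\{\rho_i\}$, and put $n_i=4Km_i$. For each tree $T$ of $\mu$, order the clients it nearly covers by the position of a nearest vertex on its tour. Cut this list greedily into blocks with at most $n_i/(128t)$ clients of each class $i$. This bound is at least 1.

Sample each block of $T$ with probability $4K\mu(T)$. Lemma 5 gives the required coverage with probability at least $3/4$. In expectation, at most $4K+256t^2$ blocks are sampled, and their parts of the tours have total length $O(B)$. Each part can be joined to $Q$ at cost at most $5\Delta$. By Markov's inequality an attempt succeeds with constant probability, and we repeat. □

### 6.3 A few simultaneous demands

**Lemma 7** *Put $\nu=4096t^2$. For $i\le t$, suppose we are given $Y_i\subseteq V$, $\rho_i\in[B/n^2,B/\nu]$ and $n_i\ge4\nu/\alpha$. Suppose some tree $T$ through $r$ of cost at most $B$ has $|N(T,\rho_i)\cap Y_i|\ge n_i$ for all $i$. In time $2^{\mathrm{poly}(t)}\mathrm{poly}(n)$ and with probability $2^{-\mathrm{poly}(t)}$, we can find a tree $T'$ through $r$ of cost $O(B)$ with $|N(T',4\rho_i)\cap Y_i|\ge n_i/256$ for all $i$.*

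*Proof* Form classes of clients as in Lemma 6. Let $\Pi$ consist of the nonnegative vectors whose $t$ entries are multiples of $1/(2t)$ and have a sum in $[1/2,1]$. For $\pi\in\Pi$, give each client of class $i$ the prize $\pi_i/n_i$. Put $\theta=\alpha/(4\nu)$.

For each $\pi$ we build a packing of disjoint *bundles* of clients. Run Lemma 3 on the unused clients, with budget $2B/\nu$, from each starting vertex. Whenever it nearly covers prize at least $\theta$, make a bundle from a minimal set of these clients with prize at least $\theta$. Repeat until no starting vertex succeeds. A bundle has prize at most $2\theta$, so it has at most $4t\theta n_i\le n_i/(4096t)$ clients of class $i$.

The vertices of $T$ lie on $\nu$ arcs of length at most $2B/\nu$. Hence $T$ covers unused prize at most $\nu\theta/\alpha=1/4$, out of a covered total of at least $1/2$. So there is a family $\mathcal I_\pi$ of $O(\nu)$ bundles, with total prize at least $1/4$, each containing a client covered by $T$. Their starting vertices are within $O(B/\nu)$ of $T$.

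Let $n_iz_i^\pi$ be the number of class $i$ clients in $\mathcal I_\pi$. Every probability vector $\bar\pi$ rounds down to some $\pi\in\Pi$, and then $\langle\bar\pi,z^\pi\rangle\ge1/4$. By the minimax theorem and Carathéodory's theorem, a convex combination of at most $t+1$ vectors $z^\pi$ has all entries at least $1/4$. Round its coefficients up to multiples of $1/(t+1)$. This gives a multiset of at most $4t$ vectors $\pi$ with $\sum_\pi z_i^\pi\ge t/4$ for all $i$.

Guess this multiset at random, and sample every bundle of each of its packings with probability $1/(8t)$. Apply Lemma 5 with demands $n_i/32$, and Markov's inequality. With probability at least $1/2$, the sampled bundles from the families $\mathcal I_\pi$ number at most $m=O(\nu)$ and contain at least $n_i/128$ private clients of each class $i$. Call these bundles *good*.

Label all sampled bundles at random with $m$ labels. With probability at least $e^{-m}$, the good bundles get distinct labels. Guess these labels. For each, guess the bundle's private counts, rounded down to multiples of $n_i/(256m)$.

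For each guessed label, form the set of starting vertices of bundles having that label and at least the guessed counts. By (A1), find a cheapest tree through $r$ that meets all these sets. It costs at most $B+m\cdot O(B/\nu)=O(B)$. Add the trees of the selected bundles. Their private clients are distinct, and rounding loses at most $n_i/256$ in class $i$. □

## 7 Construction of the base tree

Fix $K=\lceil192/\alpha\rceil$. Fix an integer $D_0\ge160/\alpha$ large enough for Theorem 2 with $\gamma=6300$. Given a guess $B$ for $c(T^*)$, define the *budgets* and *radii*

$$\mathcal W=\{Be^{-i/4}:0\le i\le4\lceil\ln L\rceil\},\qquad\mathcal R=\{w/u_s:w\in\mathcal W,\ 0\le s\le J\}.$$

There are at most $5L$ radii. They lie in $[B/n^2,B/L]$, and their ratios are powers of $e^{1/4}$. Put $\Delta_0=B/L^2$ and $\Delta_1=B/(\ln L)^4$.

A *level* is a power of two in $[1,L^2]$. Let $\operatorname{lev}(z)$ be the largest level not exceeding $z$, or 0 if there is none. There are $O(\log L)$ levels, and

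$$\operatorname{lev}(z)<L^2/2\quad\Longrightarrow\quad z\le2\operatorname{lev}(z)+1.\tag{7.1}$$

### 7.1 Distant vertices

The first step finds a few vertices close to $T^*$, together with a tree that imitates $T^*$ everywhere far from them.

**Lemma 8** *There is a randomized polynomial time procedure FAR that does not see the colors and outputs a set $S\ni r$ and a tree $T_1$ through $S$. Put $F=V\setminus N(S,3\Delta_1)$. For any fixed tree $T^*$ through $r$ of cost at most $B$, with probability $n^{-o(1)}$ we have $c(T_1)=O(B)$ and*

$$\lambda\big(N(T_1,4\rho)\cap F\big)\ge K\operatorname{lev}\big(\lambda(N(T^*,\rho)\cap F)\big),\tag{7.2}$$

$$R_s(T_1,w,F)\ge\operatorname{lev}\big(R_s(a,w,F)/8-1\big)\tag{7.3}$$

*for all $\rho\in\mathcal R$, $w\in\mathcal W$, $0\le s\le J$ and $a\in V(T^*)$.*

*Proof* All guesses are made at random, and we describe a run in which they are correct. Start with $S=\{r\}$. We maintain that the vertices of $S$ are within $\Delta_1$ of $T^*$ and more than $3\Delta_1$ apart. Their nearest vertices on $T^*$ are then more than $\Delta_1$ apart. So $|S|=O(\log^4L)$, and $S$ can be spanned at cost $O(B)$.

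For each level $h$, guess the least $\rho_h\in\mathcal R$ with $\lambda(N(T^*,\rho_h)\cap F)\ge h$. Omit levels for which there is none. Set $Z_h=\emptyset$ and perform $512K$ rounds. In each round, guess which of two cases holds.

- For every $h$, at least $hk/2$ vertices of $N(T^*,\rho_h)\cap F$ lie outside $Z_h$. Apply Lemma 7 to the sets $F\setminus Z_h$ with demands $hk/2$. Keep the resulting tree, and add $\lceil hk/512\rceil$ of its nearly covered vertices to each $Z_h$.
- For some $h$, at least $hk/2$ vertices of $Z_h$ are within $\rho_h\le\Delta_1$ of $T^*$. Guess $h$. Since $|Z_h|=O(hk)$, a random vertex of $Z_h$ is one of them with constant probability. Add it to $S$, discard the kept trees, and restart with the new $F$.

There are $O(\log^4L)$ restarts. In the last pass each $|Z_h|$ reaches $Khk$, so the kept trees give (7.2).

Next, for each budget $w$ and level $h$, guess the least $s$, if any, at which some $a\in V(T^*)$ has $\tilde R_s(a,w,F)\ge h$. Form the set of all vertices satisfying this inequality. The tree $T^*$ meets these $O(\log^2L)$ sets, so (A1) finds a tree of cost at most $B$ that meets them too. Since yields are nondecreasing in $s$, this tree gives (7.3).

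Let $T_1$ be the union of all these trees and a tree spanning $S$. The success probability is $2^{-\mathrm{poly}(\log L)}=n^{-o(1)}$. Runs with too many restarts are stopped. □

### 7.2 Nearby vertices

Let $\mathcal C=(V\setminus F)\times\mathcal R$, so that $|\mathcal C|\le n^2$. Let $y^*\in\{0,1\}^{\mathcal C}$ indicate the clients covered by $T^*$. Given a guess $y$ for $y^*$, we either build a good base tree or learn how to improve the guess.

**Lemma 9** *There is a polynomial time procedure NEAR that does not see the colors. Given $B,S,T_1$ and $y\in[0,1]^{\mathcal C}$, it returns one of the following:*

1. *a tree $T_0$ of cost $c(T_1)+O(B)$ that supplies pairs $(s,w_s)$, $0\le s\le J$, with $\sum_sw_s\le8B$;*
2. *a unit vector $g$.*

*For inputs chosen independently of the colors, the following holds whp. If $c(T^*)\le B$, if (7.2) and (7.3) hold, and if a vector is returned, then $\langle g,y^*-y\rangle\ge1/(2n)$.*

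*Proof* **Step 1: a distribution.** Maintain $\mu$ and $x$ as in Sect. 6.2, starting with the tree $\{r\}$. Let $f=(\alpha y-x)_+$. While $\|f\|>1/n$, apply Lemma 3 from $r$ with prizes $f$. Let $z$ indicate the clients nearly covered by the resulting tree.

If $\langle f,z-x\rangle\ge\|f\|^2/2$, mix this tree into $\mu$ with weight $\eta=\|f\|^2/(2|\mathcal C|)$. The new value of $\|f\|^2$ is at most

$$\|f-\eta(z-x)\|^2\le\|f\|^2-\frac{\|f\|^4}{4|\mathcal C|},$$

so this happens only polynomially often. Otherwise return $-f/\|f\|$. This is a correct output, because when $c(T^*)\le B$,

$$\alpha\langle f,y^*\rangle\le\langle f,z\rangle<\langle f,x\rangle+\tfrac12\|f\|^2=\alpha\langle f,y\rangle-\tfrac12\|f\|^2.$$

If the loop ends, then $y\le(x+1/n)/\alpha$ in every coordinate.

**Step 2: rounding.** Let $H$ be given by Lemma 4. For $\rho\in\mathcal R$, put $A_\rho=N(H,16\rho)\setminus F$. Its complement is the disjoint union of $F$ and the two sets

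$$I_\rho=\{v\notin F:16\rho<d(v,H)\le\Delta_0\},\qquad O_\rho=\{v\notin F:d(v,H)>\max(16\rho,\Delta_0)\}.$$

On both sets, $x(v,\rho)<1/(8K)$. Only $O(\log L)$ radii exceed $\Delta_0/16$, so there are $O(\log L)$ distinct sets $O_\rho$.

Write $x_\rho(Y)=\frac1k\sum_{v\in Y}x(v,\rho)$. We extend $T_1\cup H$, at cost $O(B)$, to a tree $T_0$ such that for all $\rho\in\mathcal R$ and $Y\in\{I_\rho,O_\rho\}$,

$$\lambda\big(N(T_0,4\rho)\cap Y\big)\ge K\operatorname{lev}(x_\rho(Y)),\tag{7.4}$$

$$R_s(T_0,2w,Y)\ge\operatorname{lev}\big(R_s(a,w,Y)/8-1\big)\qquad(a\in V,\ w\in\mathcal W,\ 0\le s\le J).\tag{7.5}$$

For (7.4), use Lemma 6 twice. First apply it with $\Delta=\Delta_0$ to the $O(L)$ pairs $(I_\rho,\rho)$ with $x_\rho(I_\rho)\ge1$. Next, for each distinct set $O$ and level $h$, select the least $\rho$, if any, with $O_\rho=O$ and $x_\rho(O)\ge h$. Apply Lemma 6 with $\Delta=3\Delta_1$ to these $O(\log^2L)$ pairs. Both applications cost $O(B)$.

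Condition (7.5) is automatic when $Y\subseteq N(T_0,w)$, since any tree meeting $Y$ can then be attached at cost $w$. This covers $I_\rho$, and it covers $O_\rho$ when $w\ge3\Delta_1$.

For each distinct $O$, each budget $w<3\Delta_1$ and each level $h$, take the least $s$, if any, at which some $a$ has $\tilde R_s(a,w,O)\ge h$. Join one such $a$ to the tree. It is within $6\Delta_1$ of $S$, and there are $O(\log^3L)$ such vertices. This costs $O(B)$ and completes (7.5).

**Step 3: a schedule.** Set $w_{-1}=\min\mathcal W$. For $s=0,\dots,J$, scan the budgets $w\ge w_{s-1}e^{-1/4}$ in increasing order. Let $w_s$ be the first for which $T_0$ supplies $(s,w)$. If some scanned budget failed, record the last failed pair. If all failed, stop after recording $(s,B)$.

Denote the recorded pairs by $(s_i,\omega_i)$. The numbers $\omega_i$ satisfy (4.1). If $\sum_i\omega_i<B$, then every $w_s$ exists, and

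$$\sum_sw_s\le(J+1)\min\mathcal W+\frac{e^{1/4}}{1-e^{-1/4}}\sum_i\omega_i\le8B.$$

In this case return $T_0$.

**Step 4: a direction.** Suppose instead that $\sum_i\omega_i\ge B$. Consider a recorded pair $(s,w)$. Put $\rho=w/u_s$, $A=A_\rho$, $D=s-\lambda(A)$ and $N_0=N(T_0,16\rho)\supseteq A$. Since the pair is not supplied,

$$\lambda(N_0\setminus A)+\tfrac1{16}\tilde R_s(T_0,2w,V\setminus N_0)<D-D_0.$$

Consequently

$$D_0<D\le L,\qquad\lambda(N_0\setminus A)<D,\qquad R_s(T_0,2w,V\setminus A)\le128D.$$

In particular, $H$ is poor. By (7.1), (7.3) and (7.5), each vertex $a$ of $T^*$ has $R_s(a,w,Y)\le2100D$ for $Y=F,I_\rho,O_\rho$. So all vertices of $T^*$ are poor with $\gamma=6300$, and whp Theorem 2 gives (4.2) for $T^*$ and the recorded pairs.

By (7.1), (7.2) and (7.4), each of $\lambda(N(T^*,\rho)\cap F)$, $x_\rho(I_\rho)$ and $x_\rho(O_\rho)$ is at most $2D/K+1$. Step 1 then gives

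$$\frac1k\sum_{v\in I_\rho\cup O_\rho}y(v,\rho)\le\frac{4D/K+3}\alpha.$$

Let $\rho_i$ and $D_i$ be the values of $\rho$ and $D$ for the $i$th recorded pair. Let $f$ have entry $\omega_i/k$ at $(v,\rho_i)$ for $v\in I_{\rho_i}\cup O_{\rho_i}$, and zero elsewhere. Subtracting the contribution of $F$ from (4.2), we obtain

$$\langle f,y^*-y\rangle\ \ge\ \sum_i\omega_i\Big(\frac{D_i}{16}-\frac{6D_i}{\alpha K}-\frac4\alpha\Big)\ \ge\ \sum_i\omega_i.$$

Since $\|f\|\le\sqrt n\sum_i\omega_i$, we return $f/\|f\|$. If $f=0$, some hypothesis has failed, and any output will do. □

### 7.3 The algorithm

The complete algorithm is given in Fig. 1.

```
input:  G, c, r, k and the colors
output: a feasible tree
 1: best ← union of shortest paths from r to a nearest vertex of each color
 2: if J < q then return the cheaper of best and COMPLETE({r})
 3: for each B = 2^j·d(r,v) with v ≠ r and 0 ≤ j ≤ ⌈log₂ n⌉ do
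 4:     repeat n times
 5:         (S, T1) ← FAR(B);  y ← 0
 6:         repeat at most 4n⁴ + 1 times
 7:             run NEAR(B, S, T1, y)
 8:             if it returns a vector g then
 9:                 y ← y + g/(2n), with entries clipped to [0,1]
10:             else
11:                 run COMPLETE on the returned tree T0
12:                 update best if the result is feasible and cheaper
13:                 leave the innermost loop
14: return best
```

**Fig. 1** The approximation algorithm

*Proof of Theorem 1* The algorithm takes polynomial time and always returns a feasible tree. Line 1 solves the case $c(T^*)=0$, and the case $J<q$ was settled in Sect. 5.

Otherwise, condition first on the algorithm's coins. Every call of NEAR and every tree $T_0$ is then determined without reference to the colors. There are fewer than $n^8$ calls. So the conclusions of Lemmas 2 and 9 hold whp for all of them together.

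Now condition instead on the colors. The cost of $T^*$ lies between $d(r,v)$ and $n\,d(r,v)$, where $v$ is its farthest vertex from $r$. Hence some $B$ in line 3 satisfies $c(T^*)\le B\le2c(T^*)$. By Lemma 8, whp one of the $n$ runs of FAR for this $B$ succeeds for $T^*$.

When both events occur, consider that run. Each execution of line 9 decreases $\|y-y^*\|^2$ by at least $1/(4n^2)$, because clipping does not increase the distance to $y^*$. Initially this squared distance is at most $n^2$. So NEAR returns a tree within $4n^4+1$ calls. By Lemma 2, its completion costs $O(B)=O(c(T^*))$.

For large $\Lambda$, the total failure probability is at most $1/n$. The tree in line 1 always costs at most $n\,c(T^*)$, which gives the bound on the expected ratio. □

## 8 Conclusion

Under independent uniform colors, *ACSP* has a constant-factor approximation on every undirected graph and at every node to color ratio. The polylogarithmic hardness of the problem thus requires control over the colors, and no choice of network can replace that control. The algorithm is not practical, since both its ratio and the degree of its running time are very large constants.

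Three questions remain open. Our proof does not cover unequal color probabilities, or random colorings with prescribed class sizes. It does not show whether a simple heuristic achieves a small constant ratio. Finally, the obstacle to an approximation scheme in Sect. 3 uses general graphs, so such a scheme is not excluded for randomly colored trees.
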